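# PUBLIC SIGNALS AND DECISION LEARNABILITY IN FINITE STRATEGIC POPULATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sender repeatedly signals to strategic receivers from $G$ classes, values the classes differently, and sees only aggregate loads. In the nonatomic model, public signals hide the class compositions and can force linear regret. We determine what replaces this impossibility when each round brings $n$ independently sampled receivers. Public signals then suffice for every objective exactly when the class sizes have distinct subset sums. More generally, the sizes and value weights define a resolution order $m$. For a class-sensitive objective of finite order and telemetry noise $\tau$, the worst-case minimax regret is

$$\Theta\Big(\min\Big\{T,\ \sqrt{\tau^2+1/n}\;\,n^{1-1/m}\,T^{1-1/(2m)}\Big\}\Big),$$

simultaneously in $T$, $n$ and $\tau$, with no logarithmic gap. Under distinct subset sums, every class-sensitive objective has $m=2G-1$. The optimal policy needs no knowledge of receiver utilities, and the lower bound holds in exact Bayes–Nash equilibrium. As $n$ grows, average regret descends a staircase whose first step is the nonatomic theory. Targeted messages reduce $m$ to the largest order within a single audience. The analysis rests on a sharp error bound for moment equations with prescribed weights.

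## 1 INTRODUCTION

Consider a platform that broadcasts one notice to two tiers of users, the second twice as large as the first. The tiers respond with probabilities either $(.80,.35)$ or $(.20,.65)$, and the platform earns more from the first tier. Total usage has the same mean and variance in both cases, but its skewness has opposite signs. A patient platform can therefore learn which tier responds without addressing either tier separately. If the tiers had equal sizes, exchanging their probabilities would remain invisible forever.

Anonymous (2026) asks how targeting affects the learnability of an optimal signal. In that paper's nonatomic model, public feedback depends only on the pooled type composition, and public learners can incur linear regret. The example shows that the nonatomic limit discards information. We ask when a finite population can be learned through public signals, how long this takes, and what targeting saves.

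Two quantities answer these questions. The *resolution order* $m$ is the number of moments of the class responses needed to determine the sender's value. The *time scale*

$$T_j=n^{j-2}(1+n\tau^2)^j$$

is the number of rounds needed to observe the $j$th moment. Put

$$\varepsilon_m(T)=\min\{1,(T_m/T)^{1/(2m)}\},\qquad \varepsilon_\infty(T)=1.$$

Our main result is that the minimax regret for a class-sensitive objective has order $T\varepsilon_m(T)$. The contributions are the following.

1. **An arithmetic criterion for learnability.** The order is finite exactly when sets of classes with equal total size have equal total value. It then lies between $G+1$ and $2G-1$, and equals $2G-1$ whenever one class is strictly smallest (Theorem 1). Moments that determine the value do so with Hölder exponent $1/m$ (Theorem 2).
2. **Matching regret bounds.** One policy attains $O(T\varepsilon_m(T))$ in every game of order $m$ (Theorem 4). A congestion game forces this rate for all class sizes and all nonconstant positive weights (Theorem 6). The rate also holds in general games under a decision-boundary condition (Proposition 1).
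3. **The range of the nonatomic theory and the value of targeting.** We compute the limiting average regret between consecutive time scales (Theorem 5). For every partition into audiences, we find the optimal rate for selecting a public policy in the congestion game (Theorem 7).

## 2 Related Work

The closest work is Anonymous (2026), from which we take the protocol, the hidden class-weighted reward, and the notion of an observational quotient. Its matching regret bounds concern a two-class nonatomic game. Other online versions of Bayesian persuasion (Kamenica & Gentzkow, 2011) observe individual types or actions (Castiglioni et al., 2020; Bernasconi et al., 2023). Babichenko et al. (2022) compare communication structures by their static value.

Finite partial monitoring has growth exponents $1/2$, $2/3$ and $1$ (Bartók et al., 2014), while games with infinitely many outcomes can realize every exponent in $[1/2,1]$ (Lattimore, 2022). Here the feasible outcome laws form a nonconvex set, and the exponent is determined by class sizes and weights.

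The estimation rate $T^{-1/(4G-2)}$ is known for mixtures of $G$ components with free weights and no labels (Heinrich & Kahn, 2018; Wu & Yang, 2020). Wu and Yang prove a comparison inequality for $2G-1$ moments, and Hundrieser et al. (2025) treat uniform weights. We borrow moment projection and moment matching from this literature. Our weights are prescribed and our target depends on the labels. Theorem 2 applies to any number of moments, including too few to identify the measure.

Inference from sums of binomials is classical in ecological inference (Plackett, 1977; Wakefield, 2004). Matching power sums makes Poisson binomial laws close in total variation (Roos, 2000; Daskalakis & Papadimitriou, 2015), and their parameters are hard to estimate in general (Diakonikolas et al., 2016; Fotakis et al., 2017). Sharp horizons require Hellinger bounds. Ours use an orthogonal expansion related to that of Han & Niles-Weed (2024).

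## 3 Information Design with Finite Cohorts

Fix positive integers $a=(a_1,\dots,a_G)$ with sum $A$, and let $w_g=a_g/A$. A cohort has $n=JA$ receivers, where $J\ge1$ is an integer, and $Ja_g$ of them belong to class $g$. Every round has a fresh cohort. Each class-$g$ receiver independently draws a private type from an unknown $p_g\in\Delta^{K-1}$, together with any private taste shock.

The sender commits to an experiment $\gamma$ from a finite library $\Gamma$. A state $\omega$ and a profile $M$ of class messages are drawn from a known, finitely supported law determined by $\gamma$. An experiment is *public* if all classes receive the same message. Each receiver then chooses one of $E$ services.

We assume that, given $(\gamma,\omega,M)$, choices are independent and class $g$ chooses according to a *response*

$$q_g=q_g^\gamma(M;p)\in\Delta^{E-1}.$$

This holds in every class-symmetric Bayes–Nash equilibrium, whatever the externality. It also holds for *load-taking* receivers, who play the nonatomic equilibrium and whose responses do not depend on $n$.

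Let $L$ be the vector of realized service shares. The sender observes $(\omega,M,Z)$, where $Z=L+\mathcal N(0,\tau^2I)$ and $\tau\in[0,1]$ is known. Its reward is unobserved and has mean

$$V_p(\gamma)=\mathbb E\Big[\sum_{g,e}w_g\,r_{ge}(\omega)\,q_{ge}-\lambda\|L\|^2\Big]-c_\gamma,$$

with known weights and costs. Write $\Delta_p(\gamma)=\max_{\gamma'}V_p(\gamma')-V_p(\gamma)$ and

$$R_p^\pi(T)=\mathbb E_p^\pi\sum_{t\le T}\Delta_p(\gamma_t),\qquad R^\star(T)=\inf_\pi\sup_pR_p^\pi(T).$$

Constants $c,C$, including those in $\asymp$, may depend on $a$, the library and the payoffs. They never depend on $n,\tau,T$ or $p$.

## 4 Moment Quotients and Decision Resolution

Aggregate feedback sees the responses only through symmetric functions, whereas the sender's value depends on class labels. For $x,r\in\mathbb R^G$, put

$$\mu_j(x)=\sum_gw_gx_g^j,\qquad f_r(x)=\sum_gw_gr_gx_g.$$

The *resolution order* $m(a,r)$ is the least $k\ge1$ such that, for all $x,y\in\mathbb R^G$,

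$$\mu_j(x)=\mu_j(y)\ \text{ for all } j\le k\quad\Longrightarrow\quad f_r(x)=f_r(y).$$

It is infinite if no such $k$ exists. The order of a game is the maximum over its weight vectors $(r_{ge}(\omega))_g$.

Constant weights have order one. The reward then has an unbiased estimate from $Z$, and the problem is an ordinary bandit. For nonconstant weights, call $(a,r)$ *balanced* if, for all $S,S'\subseteq[G]$,

$$\sum_{g\in S}a_g=\sum_{g\in S'}a_g\quad\Longrightarrow\quad\sum_{g\in S}a_gr_g=\sum_{g\in S'}a_gr_g.$$

**Theorem 1 (Resolution order).** *Let $r$ be nonconstant.*

1. *The order $m(a,r)$ is finite if and only if $(a,r)$ is balanced.*
2. *If it is finite, then $G+1\le m(a,r)\le2G-1$.*
3. *If it is finite and one class is strictly smallest, then $m(a,r)=2G-1$.*
4. *For $a=(1,\dots,1,G)$ and $r=(1,\dots,1,2)$, the order is $G+1$.*

Under distinct subset sums, every $r$ is balanced and part 3 applies. Valuing a single class differently already requires $2G-1$ moments.

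Since moments are estimated, we also need a stable form of this implication.

**Theorem 2 (Error bound for moment equations).** *Let $c_1,\dots,c_d$ be nonzero reals with sum zero, and let $\Phi(u)=(\sum_ic_iu_i^j)_{j=1}^m$. There is a constant $C$, depending only on $(c_i)$ and $m$, such that*

$$\operatorname{dist}\big(u,\Phi^{-1}(0)\big)\le C\|\Phi(u)\|^{1/m}\qquad\text{for all }u\in[0,1]^d.$$

*Consequently, if $m(a,r)\le m<\infty$, then for all $x,y\in[0,1]^G$,*

$$|f_r(x)-f_r(y)|\le C\max_{j\le m}|\mu_j(x)-\mu_j(y)|^{1/m}.\tag{1}$$

The exponent in (1) is optimal at $m=m(a,r)$, as one sees by shrinking a pair that matches $m-1$ moments and has different values. Appendix A proves both theorems.

## 5 Learning Complexity: Time Scales and Regret

For a response profile $q$, define the moment tensor $\mu_j(q)=\sum_gw_gq_g^{\otimes j}$, and let $\mathsf K_q$ be the law of $Z$. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The scales $T_j$ are nondecreasing in $j$, and $T_2\ge1$.

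**Theorem 3 (Time scale of each moment).**

1. *From $s\ge j$ independent draws from $\mathsf K_q$, one can estimate $\mu_j(q)$ with mean squared error at most $C_jT_j/s$.*
2. *If all entries of $q$ and $q'$ are at least $\eta>0$, then*
$$H^2(\mathsf K_q,\mathsf K_{q'})\le C_\eta\sum_{j=1}^{A}\frac{\|\mu_j(q)-\mu_j(q')\|^2}{T_j}.$$

Appendix B gives the proof. By part 1 and (1), each experiment reveals its own value at rate $\varepsilon_m$. Successive elimination turns this into a regret bound.

**Theorem 4 (Regret upper bound).** *Suppose the game has order at most $m$, where $2\le m<\infty$. There is a policy, using no knowledge of receiver types, utilities or equilibrium selection, such that*

$$R_p^\pi(T)\le C\,T\varepsilon_m(T)\qquad\text{for every }p.$$

**Corollary 1 (Fixed populations).** *Under the same assumptions, for $T\ge2$ there is a population-independent policy with*

$$R_p^\pi(T)\le C\,T_m\log T\sum_{\gamma:\Delta_p(\gamma)>0}\Delta_p(\gamma)^{1-2m}.$$

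Both results apply to entirely public libraries.

We next locate the nonatomic theory among these time scales. Suppose receivers are load-taking. Write $p\equiv_kp'$ if their response moments agree through order $k$ at every experiment and every possible message profile. The relation $\equiv_1$ is the observational equivalence of Anonymous (2026). Let $V^\infty$ and $\Delta^\infty$ be the nonatomic values and gaps, obtained by replacing $L$ with $\mu_1(q)$. Define

$$\rho_k=\sup_p\ \min_{\sigma\in\Delta(\Gamma)}\ \max_{p'\equiv_kp}\ \sum_\gamma\sigma_\gamma\Delta^\infty_{p'}(\gamma).$$

Thus $\rho_k=0$ exactly when each $\equiv_k$ class has a common optimum.

**Theorem 5 (Regret staircase).** *Suppose receivers are load-taking, with responses that are positive and continuous in $p$. Fix $k\ge1$. Along any sequence with $n\to\infty$, $T/(1+T_k)\to\infty$ and $T/T_{k+1}\to0$,*

$$R^\star(T)/T\longrightarrow\rho_k.$$

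At fixed $\tau>0$, the scale $T_k$ grows as $n^{2k-2}$. The nonatomic quotient therefore governs horizons $1\ll T\ll n^2$, and each further factor of $n^2$ reveals one more moment. Appendix C proves Theorems 4–5 and Corollary 1.

## 6 Canonical Game: Matching Rates and Targeting

Fix class sizes $a$, positive weights $r\in\mathbb R^G$, and any congestion strength $\alpha\ge0$. Assume $n\ge2\alpha$, and put $\chi=\alpha/n$ and $\beta=1/10$.

The state is uniform on $\{-1,1\}$. A class-$g$ receiver has type $k=1$ with probability $x_g$ and type $k=0$ otherwise. Receiver $i$ either stays out ($I_i=0$) and earns zero, or joins ($I_i=1$) and earns

$$\tfrac12+\beta k\omega-\chi\sum_{i'\ne i}\big(I_{i'}-\tfrac12\big)-U_i,\qquad U_i\sim\mathrm{Unif}[0,1].$$

Experiment $P_B$ discloses the state to the classes in $B\subseteq[G]$. The public experiments are $N=P_\varnothing$ and $F=P_{[G]}$.

The $n$-player game has a unique Bayes–Nash equilibrium (Appendix D.1). Uninformed classes join with probability $1/2$. Class $g\in B$ joins with probability $1/2+\omega y_g$, where

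$$y_g=\frac{\beta}{1-\chi}\left(x_g-\frac{\alpha\sum_{h\in B}w_hx_h}{1-\chi+\alpha\sum_{h\in B}w_h}\right).\tag{2}$$

The sender gives weight $\omega r_g$ to joining and zero to staying out, with $\lambda=c_N=0$. Let $D(x)=f_r(y)$ be its gross value under $F$, which is linear in $x$. Set $c_F=D(\mathbf 1)/2$, so that

$$V_x(F)-V_x(N)=D\big(x-\tfrac12\mathbf 1\big).$$

**Theorem 6 (Minimax regret of public signaling).** *Let $r$ be nonconstant, $m=m(a,r)$ and $\Gamma=\{N,F\}$. Then*

$$R^\star(T)\asymp T\varepsilon_m(T).$$

*In particular, sublinear public regret is attainable in every game with class sizes $a$ if and only if $a$ has distinct subset sums.*

The lower bound allows the sender to know everything except $x$. For all $T\le T_m$, one fixed pair of populations forces linear regret.

To measure the value of targeting, partition the classes into audiences. The sender may use $P_B$ for any union $B$ of audiences during $T$ rounds, and must then select $N$ or $F$. Let $m_*$ be the maximum, over audiences, of the order of $(a,r)$ restricted to that audience.

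**Theorem 7 (Targeting lowers the order).** *If $m_*\ge2$, the minimax expected gap between the better public experiment and the selected one is $\Theta(\varepsilon_{m_*}(T))$. If $m_*=1$, it is $O(T^{-1/2})$.*

Suppose subset sums are distinct, the weights are distinct, and the largest audience has $s\ge2$ classes. Reaching a small gap $\varepsilon$ then takes $\Theta(T_{2s-1}\varepsilon^{-(4s-2)})$ rounds. Each unit reduction of $s$, down to two, saves a factor of order $n^2(1+n\tau^2)^2\varepsilon^{-4}$.

The rate in Theorem 6 extends beyond linear responses. For load-taking receivers with class-neutral utilities and a unique equilibrium, public responses take the form

$$q_g=\Sigma^\gamma(M,\bar p)\,p_g,\qquad\bar p=\sum_gw_gp_g,\tag{3}$$

where the columns of $\Sigma^\gamma$ are the types' choice probabilities. Logit congestion games are an example. Call $p$ *homogeneous* if all $p_g$ coincide.

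**Proposition 1 (General public games).** *Assume (3), with $\Sigma^\gamma$ positive and continuous in $\bar p$, and let $a$ have distinct subset sums. Suppose exactly two experiments $\gamma,\gamma'$ maximize $V^\infty$ at an interior homogeneous population $p^0$. Suppose also that $V^\infty(\gamma)-V^\infty(\gamma')$*

1. *takes both signs at homogeneous populations arbitrarily close to $p^0$, and*
2. *is not constant among populations with pooled composition $\bar p^0$.*

*Then $R^\star(T)\asymp T\varepsilon_{2G-1}(T)$ for all sufficiently large $n$ and all $T$.*

Appendix D proves these results.

## 7 Worked Examples

The table applies Theorems 1 and 6 with exact telemetry ($\tau=0$). For finite $m$, regret is linear until $T_m=n^{m-2}$ and then follows the last column.

| Sizes $a$ | Nonconstant weights $r$ | $m$ | Regret |
|---|---|---|---|
| $(1,1)$ | any | $\infty$ | $T$ |
| $(1,2)$ | any | $3$ | $n^{1/6}T^{5/6}$ |
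| $(1,1,3)$ | $(1,1,2)$ | $4$ | $n^{1/4}T^{7/8}$ |
| $(1,2,4)$ | any | $5$ | $n^{3/10}T^{9/10}$ |
| $(1,2,3)$ | $r_1+2r_2=3r_3$ | $5$ | $n^{3/10}T^{9/10}$ |
| $(1,2,3)$ | all others | $\infty$ | $T$ |

The sublinear exponents in Theorem 6 are exactly $1-1/(2m)$ for integers $m\ge3$.

For a staircase, modify the canonical game by taking $\alpha=0$, $a=(1,2)$, $r=(30,-15)$ and $c_F=1/4$. The margin of $F$ is $d-1/4$, where $d=x_1-x_2$. An equivalence class with extreme margins $u>0$ and $-v<0$ has minimax gap $uv/(u+v)$.

One moment confines $d$ to an interval of length at most $3/2$, and the interval $[-1/2,1]$ occurs. Two moments determine $|d|$, and both signs can be feasible up to $|d|=3/4$. Three moments determine $d$. Hence

$$(\rho_1,\rho_2,\rho_3)=(3/8,\ 1/3,\ 0).$$

## 8 Discussion

The linear regret of public signaling has two causes that the nonatomic model merges. Coincidences among subset sums hide class labels permanently. This covers the equal-mass examples of Anonymous (2026). Without such coincidences, the obstruction lasts for a polynomial number of rounds in $n$, and targeting lowers the degree of that polynomial.

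The positive results use independent type draws, fixed known class sizes, known noise and a finite library. Constants are not uniform in $a$. When the smallest size is repeated, the rates remain sharp in terms of $m(a,r)$, but we give no general closed form for this integer.

## REFERENCES

Anonymous. Information architecture and decision learnability in strategic populations. Under review at ICLR 2027, 2026.

P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 2010.

Y. Babichenko, I. Talgam-Cohen, H. Xu, and K. Zabarnyi. Multi-channel Bayesian persuasion. *ITCS*, 2022.

G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring—classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

M. Bernasconi, M. Castiglioni, A. Celli, A. Marchesi, F. Trovò, and N. Gatti. Optimal rates and efficient algorithms for online Bayesian persuasion. *ICML*, 2023.

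S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.

M. Castiglioni, A. Celli, A. Marchesi, and N. Gatti. Online Bayesian persuasion. *NeurIPS*, 2020.

C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields*, 2015.

I. Diakonikolas, D. Kane, and A. Stewart. Properly learning Poisson binomial distributions in almost polynomial time. *COLT*, 2016.

D. Fotakis, V. Kontonis, P. Krysta, and P. Spirakis. Learning powers of Poisson binomial distributions. arXiv:1707.05662, 2017.

I. J. Good. A new formula for cumulants. *Mathematical Proceedings of the Cambridge Philosophical Society*, 1975.

Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 2018.

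C. Hobby and J. Rice. A moment problem in $L_1$ approximation. *Proceedings of the AMS*, 1965.

S. Hundrieser, T. Manole, D. Litskevich, and A. Munk. Local Poisson deconvolution for discrete signals. arXiv:2508.00824, 2025.

A. Ioffe. Regular points of Lipschitz functions. *Transactions of the AMS*, 1979.

E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.

T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. *COLT*, 2022.

A. Pinkus. A simple proof of the Hobby–Rice theorem. *Proceedings of the AMS*, 1976.

R. Plackett. The marginal totals of a 2×2 table. *Biometrika*, 1977.

B. Roos. Binomial approximation to the Poisson binomial distribution: The Krawtchouk expansion. *Theory of Probability and Its Applications*, 2000.

J. Wakefield. Ecological inference for 2×2 tables. *Journal of the Royal Statistical Society A*, 2004.

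Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

## A Proofs of Theorems 1 and 2

### A.1 Proof of Theorem 1

For $x,y\in\mathbb R^G$, put $s_g(t)=\mathbf 1\{x_g\le t\}-\mathbf 1\{y_g\le t\}$ and $h=\sum_ga_gs_g$. Then

$$A\big(\mu_j(y)-\mu_j(x)\big)=\int jt^{j-1}h(t)\,dt,\qquad A\big(f_r(y)-f_r(x)\big)=\int\sum_ga_gr_gs_g(t)\,dt.$$

We use two consequences.

**(S)** Matching $k$ moments means that $h$ is orthogonal to all polynomials of degree below $k$. A nonzero, compactly supported step function with this property changes sign at least $k$ times. Otherwise some polynomial of degree below $k$ shares its sign pattern and has a positive integral against it.

**(B)** If $(a,r)$ is balanced and $h=0$, then $\sum_ga_gr_gs_g=0$, so $f_r(x)=f_r(y)$.

**Finiteness and the upper bound.** If $S,S'$ violate balance, their indicator vectors share all moments and have different values. Conversely, assume balance. The function $h$ has at most $2G$ jumps and hence at most $2G-2$ sign changes. By (S) and (B), matching $2G-1$ moments forces equal values.

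**The lower bound $G+1$.** Relabel so that $r_1\ne r_2$. Choose $x^0$ with $x^0_1=x^0_2$ and with $x^0_2,\dots,x^0_G$ distinct. The Jacobian of $(\mu_1,\dots,\mu_{G-1})$ in $(x_2,\dots,x_G)$ is an invertible scaled Vandermonde matrix. The implicit function theorem gives a smooth curve $x(z)$ through $x^0$, with $x_1(z)=x_1^0+z$, along which these moments are constant.

Its initial velocity is $(1,-w_1/w_2,0,\dots,0)$. Thus $f_r$ has initial derivative $w_1(r_1-r_2)\ne0$ and is strictly monotone near $z=0$.

Let $P_z(t)=\prod_{g\ge2}(t-x_g(z))$, which is monic of degree $G-1$. Since the lower moments are constant,

$$\frac1G\frac{d}{dz}\mu_G(x(z))=\sum_gw_gP_z(x_g)\,x_g'=w_1\prod_{g\ge2}(x_1-x_g).$$

The right side changes sign at zero. Hence $\mu_G$ takes equal values at some small $z_-<0<z_+$. These two points share $G$ moments and have different values of $f_r$.

**A unique smallest class.** Order the sizes as $a_1<a_2\le\dots\le a_G$. Replacing $r$ by $-r$ if necessary, assume $r_1\ge r_2$, and put $r_0=(r_1+r_2)/2$. We will place the $2G$ coordinates in this strictly increasing order:

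- first $x_1$;
- then a consecutive pair $y_g,x_g$ for each $g\ge3$ with $r_g<r_0$;
- then $y_2$;
- then a consecutive pair $x_g,y_g$ for each $g\ge3$ with $r_g\ge r_0$;
- finally $x_2,y_1$.

With this ordering, $h$ first alternates between $a_1>0$ and $a_1-a_g<0$. It then alternates between $a_1-a_2<0$ and $a_1-a_2+a_g>0$, and ends at $a_1$. Its successive levels $h_1,\dots,h_{2G-1}$ therefore alternate strictly in sign.

To choose the positions, we adapt Pinkus's (1976) proof of the Hobby–Rice (1965) theorem. For $z$ on the unit sphere of $\mathbb R^{2G-1}$, divide $[0,1]$ into consecutive intervals of lengths $z_i^2$. Let $h^z$ equal $|h_i|\operatorname{sgn}z_i$ on the $i$th interval. The map

$$z\longmapsto\Big(\int t^jh^z(t)\,dt\Big)_{j=0}^{2G-3}\in\mathbb R^{2G-2}$$

is continuous and odd, so the Borsuk–Ulam theorem gives a zero. By (S), the corresponding $h^z$ changes sign $2G-2$ times. All $z_i$ are therefore nonzero and alternate in sign. After possibly negating $z$, the levels of $h^z$ are exactly the $h_i$.

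The interval endpoints define $x,y$ in the required order, with $2G-2$ matching moments. Since their means agree,

$$f_r(y)-f_r(x)=\sum_gw_g(r_g-r_0)(y_g-x_g).$$

The ordering makes every term nonnegative, and some term is positive because $r$ is nonconstant. Thus $m(a,r)\ge2G-1$.

**The sizes $(1,\dots,1,G)$.** Two sets of equal total size either both contain the large class or both omit it, so the stated pair is balanced.

Splitting simultaneous jumps, regard $h$ as an integer walk of $2G$ steps from zero to zero. Suppose it changes sign $b$ times, and that $b_0$ of these changes occur in a single step. Unit steps cannot jump over zero, so $b_0\le2$. Every other change uses one step into zero and one step out of it. Counting also the first and last steps gives $b_0+2(b-b_0)+2\le2G$, so $b\le G$. By (S) and (B), $G+1$ moments suffice. ∎

### A.2 Proof of Theorem 2

The case $m=1$ is linear, so assume $m\ge2$. Let $\mathcal Z$ be the set of $u\in\mathbb R^d$ for which the signed measure $\sum_ic_i\delta_{u_i}$ vanishes. It contains the constant vectors and lies in $\Phi^{-1}(0)$. Let $\ell(u)$ be the sup-norm distance to $\mathcal Z$, and put

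$$\kappa(u)=\min_{\|\theta\|=1}\|D\Phi(u)^\top\theta\|.$$

**Lemma 1.** *There is $c_0>0$ such that $\kappa(u)+\|\Phi(u)\|\ge c_0\,\ell(u)^{m-1}$ on $[-1,2]^d$.*

*Proof.* Otherwise there is a sequence of points with $0<\ell\le3/2$ and $\kappa+\|\Phi\|=o(\ell^{m-1})$. All limits below refer to this sequence.

Take a minimizing $\theta$ and let $P(t)=\sum_jj\theta_jt^{j-1}$. Its coefficients have $\ell_1$ norm at least one. Since $(D\Phi^\top\theta)_i=c_iP(u_i)$, we have $\max_i|P(u_i)|=o(\ell^{m-1})$. Factor $P$ over its complex roots as

$$P(t)=\xi\prod_{|z|\le4}(t-z)\prod_{|z|>4}(1-t/z).$$

The coefficient norm is submultiplicative, so $|\xi|\ge5^{1-m}$. Hence $P_0(t)=\prod_{|z|\le4}(t-\operatorname{Re}z)$ satisfies $|P_0|\le10^{m-1}|P|$ on $[-1,2]$. In particular, $\max_i|P_0(u_i)|=o(\ell^{m-1})$.

Pass to a subsequence on which $P_0$ has fixed degree $k_0\le m-1$. Label its roots together with the points $u_i$. Along a further subsequence, every pairwise distance divided by $\ell$ converges in $[0,\infty]$. Group two labels into the same cluster when this limit is zero.

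Some cluster $\mathcal C$ has nonzero total weight $\sum_{i\in\mathcal C}c_i$. Otherwise, collapsing each cluster to a point would reach $\mathcal Z$ by moving $o(\ell)$, contrary to the definition of $\ell$.

Suppose $\mathcal C$ contains $k$ roots. Let $Q$ be $P_0$ with those $k$ factors removed, and fix a point $u_{i_0}$ in $\mathcal C$. Distances within a cluster are $o(\ell)$, and distances between clusters are at least $c\ell$. Therefore

$$|Q(u_{i_0})|\ge c\,\ell^{k_0-k}\ge c'\ell^{m-1-k},\qquad Q(u_i)=\begin{cases}(1+o(1))\,Q(u_{i_0}),&i\in\mathcal C,\\ o(\ell^{m-1-k}),&i\notin\mathcal C.\end{cases}$$

It follows that $|\sum_ic_iQ(u_i)|\ge c''\ell^{m-1}$ eventually.

However, $Q$ has bounded coefficients and degree below $m$, and $\sum_ic_i=0$. The same sum is therefore $O(\|\Phi\|)=o(\ell^{m-1})$, a contradiction. ∎

We finish with the standard variational passage from a slope bound to an error bound (Ioffe, 1979). Take $u\in[0,1]^d$ with $\delta=\|\Phi(u)\|>0$, and note that $\ell(u)\le1/2$. Fix $\Lambda\ge2$ with $c_0(\Lambda/2)^{m-1}>2$. If $\ell(u)\le\Lambda\delta^{1/m}$, the bound holds.

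Otherwise $\delta<1$. Let $v\in\mathbb R^d$ minimize

$$\|\Phi(v)\|+\delta^{1-1/m}\|v-u\|.$$

Comparison with $u$ gives $\|\Phi(v)\|\le\delta$ and $\|v-u\|\le\delta^{1/m}\le\ell(u)/2$. Thus $v\in[-1,2]^d$ and $\ell(v)\ge\Lambda\delta^{1/m}/2$.

If $\Phi(v)\ne0$, minimality bounds the norm of the gradient of $\|\Phi\|$ at $v$ by $\delta^{1-1/m}$. Then $\kappa(v)\le\delta^{1-1/m}$, and Lemma 1 gives

$$c_0(\Lambda/2)^{m-1}\delta^{1-1/m}\le\kappa(v)+\|\Phi(v)\|\le2\delta^{1-1/m}.$$

This contradicts the choice of $\Lambda$. Hence $\Phi(v)=0$, which proves the error bound.

For (1), take $u=(x,y)$ with weights $(w,-w)$. The linear function $f_r(x)-f_r(y)$ vanishes on $\Phi^{-1}(0)$. ∎

## B Information in Aggregate Fluctuations

Put $v_n=n+n^2\tau^2\ge1$, so that $T_j=v_n^j/n^2$.

### B.1 Proof of Theorem 3, part 1

For $\theta\in\mathbb R^E$, the $l$th cumulant of $Y=n\langle\theta,Z\rangle$ is

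$$n\sum_gw_g\psi_{l,\theta}(q_g)+n^2\tau^2\|\theta\|^2\mathbf 1\{l=2\},$$

where

$$\psi_{l,\theta}(q)=\partial_z^l\log\Big(1+\sum_eq_e\big(\exp(z\theta_e)-1\big)\Big)\Big|_{z=0}.$$

This polynomial in $q$ has no constant term, and its top-degree part is $(-1)^{l-1}(l-1)!\langle\theta,q\rangle^l$. Powers of linear forms span the homogeneous polynomials. By induction on degree, each entry of $n\mu_j(q)$ is a fixed finite linear combination of such cumulants of orders $l\le j$, after subtracting the known noise term.

The first cumulant is estimated by $Y$, with variance $O(v_n)$. For $l\ge2$ we use Good's (1975) formula. Take independent copies $Y_1,\dots,Y_l$ and a primitive $l$th root of unity $\zeta$, and set $W=\sum_i\zeta^iY_i$. The cumulants of $W$ below order $l$ vanish, and its $l$th cumulant is $l$ times that of $Y$. Thus $\operatorname{Re}(W^l)/l$ is unbiased.

Centering the $Y_i$ leaves $W$ unchanged, and $Y-\mathbb EY$ is sub-Gaussian with variance proxy $O(v_n)$. The estimator therefore has variance $O(v_n^l)$. Averaging $\lfloor s/l\rfloor$ copies and dividing by $n$ gives mean squared error $O(T_l/s)$. Since $T_l\le T_j$, the claim follows. ∎

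### B.2 Proof of Theorem 3, part 2

Products of measures in this proof denote convolutions. Let $\phi_e$ be the Gaussian law centered at the $e$th basis vector with covariance $n\tau^2I$, or the point mass there if $\tau=0$. Splitting the noise equally among receivers shows that $nZ$ has law $\Pi^J$, where

$$\Pi=\prod_gP_g^{a_g},\qquad P_g=\sum_eq_{ge}\phi_e.$$

Define $\Pi'$ from $q'$ in the same way. For a signed measure $\nu\ll Q$, write $\|\nu\|_Q=\|d\nu/dQ\|_{L^2(Q)}$.

**Step 1: replace one block at a time.** The triangle inequality gives

$$H(\Pi^J,\Pi'^J)\le\sum_{i=0}^{J-1}H\big(\Pi^i\Pi'^{J-1-i}\,\Pi,\ \Pi^i\Pi'^{J-1-i}\,\Pi'\big).$$

Consider a term with $i\ge(J-1)/2$. The others follow by exchanging $q$ and $q'$. Put $P=P_1$ and $s=i+A\ge J/2$. The common factor contains $P^i$, so data processing bounds the term by $H(P^i\Pi,P^i\Pi')$.

Since $P_g\ge\eta P$, we have $P^i\Pi\ge\eta^AP^s$. Bounding squared Hellinger distance by chi-square divergence gives

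$$H(P^i\Pi,P^i\Pi')\le\eta^{-A/2}\,\|P^i(\Pi-\Pi')\|_{P^s}.\tag{B.1}$$

**Step 2: expand around $P$.** For $e<E$, let $\Xi_e=\phi_e-\phi_E$. Then $P_g=P+\sum_{e<E}(q_{ge}-q_{1e})\Xi_e$, and the same formula with $q'_{ge}$ in place of $q_{ge}$ gives $P'_g$. Expanding over multi-indices $b$,

$$\Pi-\Pi'=\sum_{1\le|b|\le A}d_b\,\Xi^bP^{A-|b|}.$$

Here $d_b$ is the change in the coefficient of $z^b$ in

$$\prod_g\Big(1+\sum_{e<E}(q_{ge}-q_{1e})z_e\Big)^{a_g}$$

when each $q_{ge}$ is replaced by $q'_{ge}$ and the center $q_1$ is held fixed. Taking a formal logarithm shows that this coefficient is a fixed polynomial in the center and in $\mu_1,\dots,\mu_{|b|}$. With $\delta_j=\|\mu_j(q)-\mu_j(q')\|$, we obtain

$$|d_b|\le C\sum_{j\le|b|}\delta_j.\tag{B.2}$$

**Step 3: bound each term.** The density $h_e=d\Xi_e/dP$ has mean zero under $P$. Since $P\ge\eta(\phi_e+\phi_E)$,

$$\|\Xi_e\|_P^2\le\frac2\eta H^2(\phi_e,\phi_E)=\frac4\eta\Big(1-\exp\Big(-\frac1{4n\tau^2}\Big)\Big)\le\frac{C}{1+n\tau^2},$$

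where the exponential is zero if $\tau=0$.

Let $Y_1,\dots,Y_s$ be independent with law $P$. For each $S\subseteq[s]$ of size $|b|$, assign each label $e$ to $b_e$ of its indices, and set $F_S=\prod_{l\in S}h_{e(l)}(Y_l)$. Distinct sets give orthogonal variables.

For every $S$, the conditional expectation of $F_S$ given $\sum_lY_l$ is the density of $\Xi^bP^{s-|b|}$ relative to $P^s$. Averaging over $S$ and applying Jensen's inequality yields

$$\|\Xi^bP^{s-|b|}\|_{P^s}^2\le\binom{s}{|b|}^{-1}\prod_e\|\Xi_e\|_P^{2b_e}\le C\,v_n^{-|b|}.\tag{B.3}$$

By (B.1)–(B.3) and $v_n\ge1$, each replacement costs at most $C\sum_{j\le A}\delta_jv_n^{-j/2}$. There are $J\le n$ replacements, so $H\le C\sum_{j\le A}\delta_j/\sqrt{T_j}$. Squaring proves the claim. ∎

### B.3 Adaptive testing

We record the usual two-point argument.

**Lemma 2.** *Suppose two populations have one-round transcript laws within squared Hellinger distance $h^2$ under every experiment. Under any policy, their $T$-round history laws are within total variation $h\sqrt T$.*

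*Suppose also that $Th^2\le1/4$ and that the two gaps of every decision sum to at least $\Delta$. Then the two expected gaps of any decision based on at most $T$ rounds sum to at least $\Delta/2$.*

*Proof.* The policy kernel is common to both populations. Conditioning round by round shows that the Hellinger affinity is at least $(1-h^2/2)^T\ge1-Th^2/2$, where we may take $h^2\le2$. This proves the first claim, since total variation is at most $H$. For the second, integrate the sum of the gaps against the minimum of the two history laws. ∎

## C Regret Upper Bounds and the Staircase

### C.1 Estimating a value

**Lemma 3.** *Under the assumptions of Theorem 4, $s\ge1$ plays of $\gamma$ give an estimate of $V_p(\gamma)$ with mean squared error at most $C(T_m/s)^{1/m}$.*

*Proof.* Fix a pair $(\omega,M)$ of probability $\pi_0>0$, a service $e$, and the weights $r=(r_{ge}(\omega))_g$. Let $x=(q_{ge})_g$, and let $S$ count the occurrences of this pair.

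If $S\ge m$, estimate $\mu_1(x),\dots,\mu_m(x)$ by Theorem 3. Choose $\hat x\in[0,1]^G$ to minimize the largest discrepancy from these estimates. The moments of $\hat x$ and $x$ differ by at most twice the largest estimation error. Inequality (1) and Jensen's inequality give

$$\mathbb E\big[(f_r(\hat x)-f_r(x))^2\mid S\big]\le C\big(T_m/(1+S)\big)^{1/m}.$$

If $S<m$, the same bound holds with $\hat x=0$, because $T_m\ge1$. Since $S$ is binomial, $\mathbb E(1+S)^{-1}\le1/(s\pi_0)$. Another application of Jensen's inequality gives the required order.

Sum these finitely many estimates with their known probabilities. Finally, $\|Z\|^2-E\tau^2$ is an unbiased estimate of $\mathbb E\|L\|^2$ with bounded variance. Its sample mean adds mean squared error $O(1/s)$. ∎

### C.2 Proof of Theorem 4 and Corollary 1

We use phased elimination (Auer & Ortner, 2010), with thresholds chosen for second-moment bounds. Set

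$$u_l=(T_m/2^l)^{1/(2m)},\qquad b_l=u_l\sqrt{T/2^l}.$$

Initially every experiment is active. In phase $l=0,1,\dots$, play each active experiment $2^l$ times and apply Lemma 3 to these fresh samples. Delete experiments whose estimates fall more than $2b_l$ below the largest estimate. Stop at round $T$.

For the analysis, let the phases continue indefinitely. Let $e_l$ be the largest estimation error in phase $l$. Then

$$\mathbb E(e_l-b_l)_+\le\mathbb Ee_l^2/b_l\le Cu_l\sqrt{2^l/T}.$$

If a best active experiment is deleted, the empirical leader is worse by at most $2e_l-2b_l$. The best active value therefore falls by at most $2(e_l-b_l)_+$ in phase $l$. Every survivor is within $2b_l+2e_l$ of the best value active in that phase, so its gap is at most

$$4b_l+2\sum_{i\le l}(e_i-b_i)_+.$$

Phase $l+1$ has at most $|\Gamma|2^{l+1}$ rounds. Hence

$$R_p^\pi(T)\le C+C\sum_{l:\,2^l\le T}\Big(2^lb_l+T\,\mathbb E(e_l-b_l)_+\Big)\le C+C\sum_{l:\,2^l\le T}u_l\sqrt{T2^l}.$$

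Because $m\ge2$, the terms grow geometrically and the total is $O(T(T_m/T)^{1/(2m)})$. Bounded gaps also give $O(T)$. This proves Theorem 4.

For Corollary 1, we follow the median construction of Bubeck et al. (2013). Play each experiment $k=\lceil16\log T\rceil$ times. After $s\ge k$ plays of an experiment, apply Lemma 3 to $k$ disjoint groups of size $\lfloor s/k\rfloor$ and take the median.

Chebyshev's and Hoeffding's inequalities bound its error by $C(T_mk/s)^{1/(2m)}$, except with probability $T^{-2}$. Always select the largest resulting upper confidence bound. With probability at least $1-|\Gamma|/T$, all the bounds hold. An experiment with gap $\Delta>0$ is then played $O(T_mk/\Delta^{2m})$ times. Summing gaps proves the corollary, since the failure event contributes at most $|\Gamma|\max_\gamma\Delta_p(\gamma)$. ∎

### C.3 Proof of Theorem 5

Conditional on $(\omega,M)$,

$$\mathbb E\|L\|^2=\|\mu_1(q)\|^2+\big(1-\operatorname{tr}\mu_2(q)\big)/n.\tag{C.1}$$

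Thus $V\to V^\infty$ uniformly.

**Lower bound.** Fix $p$ and a policy, and let $\sigma$ be its expected empirical distribution of experiments under $p$. By compactness, the responses are bounded away from zero. For every $p'\equiv_kp$, Theorem 3 and Lemma 2 bound the total variation between histories by $C\sqrt{T/T_{k+1}}=o(1)$. Hence

$$R_{p'}^\pi(T)/T\ge\sum_\gamma\sigma_\gamma\Delta^\infty_{p'}(\gamma)-o(1),$$

uniformly in $p'$ and the policy. Maximizing over $p'$ and then over $p$ gives $\liminf R^\star(T)/T\ge\rho_k$.

**Upper bound.** Let $\Psi(p)$ collect all response moments through order $k$. Define $\rho_k(\delta)$ as $\rho_k$, with the inner maximum taken over $\|\Psi(p')-\Psi(p)\|\le\delta$.

We claim that $\rho_k(\delta)\downarrow\rho_k$ as $\delta\downarrow0$. Take $\delta_i\downarrow0$ and near-maximizers $p_i$, and pass to a subsequence with $p_i\to p$. Use the mixture that is optimal for the $\equiv_k$ class of $p$. Every limit point of the corresponding inner maximizers lies in that class. Continuity of the gaps proves the claim.

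Now play each experiment $\lceil\sqrt{T(1+T_k)}\rceil=o(T)$ times. By Theorem 3, $\Psi(p)$ is estimated consistently, uniformly in $p$. For fixed $\delta>0$, a minimum-distance fit $\hat p$ satisfies $\|\Psi(\hat p)-\Psi(p)\|\le\delta$ with probability tending to one. In the remaining rounds, play the mixture that is optimal at $\hat p$ in the definition of $\rho_k(\delta)$. Average regret is at most $\rho_k(\delta)+o(1)$. Let $\delta\downarrow0$. ∎

## D Canonical Derivations and Lower Bounds

### D.1 Equilibrium

Suppose uninformed classes join with probability $1/2$ and informed classes with probability $1/2+\omega y_g$. An uninformed receiver then joins when $U_i\le1/2$. For an informed class with interior thresholds, averaging best responses over types gives

$$y_g=\beta x_g-\alpha\sum_{h\in B}w_hy_h+\chi y_g.\tag{D.1}$$

The last term removes the receiver's own contribution to the load. Solving (D.1) gives (2).

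The subtracted fraction in (2) lies in $[0,1]$, so $|y_g|\le2\beta$. Each type's threshold $1/2+\omega(y_g+\beta(k-x_g))$ lies in $[.2,.8]$. The candidate is therefore an equilibrium, with all responses in $[.3,.7]$.

For uniqueness, take any two equilibria. Let $z_i$ be the difference in receiver $i$'s joining probability given its message $M_i$, and put $z=\sum_iz_i$. Joining probabilities are nonincreasing and 1-Lipschitz in the expected congestion cost. Hence, for some $\theta_i\in[0,1]$ depending on $M_i$,

$$z_i=-\theta_i\chi\big(\mathbb E[z\mid M_i]-z_i\big).$$

Since $\chi<1$, this gives $\mathbb E[z_iz]\le0$. Summing over $i$ shows that $z=0$, and the display then forces every $z_i=0$.

With $\bar r=\sum_gw_gr_g>0$, equation (2) also gives

$$D(x)=\frac{\beta}{1-\chi}\Big(f_r(x)-\frac{\alpha\bar r\,\mu_1(x)}{1-\chi+\alpha}\Big),\qquad D(\mathbf 1)=\frac{\beta\bar r}{1-\chi+\alpha}.$$

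The coefficients of $D$ are bounded, and $D(\mathbf 1)$ is bounded away from zero, uniformly in $n\ge2\alpha$.

### D.2 Proofs of Theorems 6 and 7

**Lower bounds.** Public signaling is the case of a single audience, so one construction serves both theorems.

Choose an audience $B$ of order $m_*\ge2$. By definition, there are vectors $u,v$ supported on $B$ whose moments agree at every order below $m_*$ and which satisfy $f_r(u)>f_r(v)$. If $m_*=\infty$, use the indicator vectors from Appendix A.1. Put

$$b=-\frac{D(u)+D(v)}{2D(\mathbf 1)},\qquad x^+=\tfrac12\mathbf 1+\varepsilon(u+b\mathbf 1),\qquad x^-=\tfrac12\mathbf 1+\varepsilon(v+b\mathbf 1).$$

Since $b$ is bounded, both populations are feasible for all $\varepsilon$ below a positive constant. The means of $u$ and $v$ agree, so the margins of $F$ at $x^\pm$ are

$$\pm\frac{\varepsilon\beta\,(f_r(u)-f_r(v))}{2(1-\chi)}.$$

The two gaps of either public decision therefore sum to at least $c\varepsilon$.

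Fix an available experiment and a state. By (2), classes outside $B$ have identical responses at $x^+$ and $x^-$. Inside $B$, the responses have the forms $q^0+\varepsilon u_gh$ and $q^0+\varepsilon v_gh$, for common bounded vectors $q^0,h$. Their moment tensors agree below order $m_*$ and differ by $O(\varepsilon^{m_*})$ at the remaining orders up to $A$.

Theorem 3 bounds the one-round squared Hellinger distance by $C\varepsilon^{2m_*}/T_{m_*}$. The distance is zero if $m_*=\infty$. Take $\varepsilon=c'\varepsilon_{m_*}(T)$ with $c'$ small. Lemma 2 gives the lower bound of Theorem 7, and summing over rounds gives that of Theorem 6.

**Upper bound in Theorem 6.** Apply Theorem 4 when $m<\infty$, and use bounded gaps otherwise. If subset sums are distinct, every weight vector is balanced, so every game has finite order. If two different sets have the same total size, some positive weight vector is unbalanced, and its canonical game has linear regret.

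**Upper bound in Theorem 7.** The claim is trivial if $m_*=\infty$ or $T$ is bounded. Otherwise, play $P_B$ for $\lfloor T/G\rfloor$ rounds for each audience $B$, and retain the observations from the more frequent state.

The classes outside $B$ make a known contribution to every moment. Subtract it and apply the moment fit of Lemma 3 within $B$. This estimates $\sum_{g\in B}w_gy_g$ and $\sum_{g\in B}w_gr_gy_g$ with root mean squared error $O(\varepsilon_{m_*}(T))$.

By (D.1), these two sums determine $\sum_{g\in B}w_gx_g$ and $\sum_{g\in B}w_gr_gx_g$ linearly, with bounded coefficients. Summing over audiences estimates the margin of $F$ at the same rate. Choosing by its estimated sign loses at most the estimation error. When $m_*=1$, use $T_1\le2$. ∎

### D.3 Proof of Proposition 1

Theorems 1 and 4 give the upper bound. For the lower bound, (3) implies

$$V_p^\infty(\gamma)-V_p^\infty(\gamma')=b_0(\bar p)+\sum_gw_g\langle b_g(\bar p),p_g\rangle$$

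for continuous functions $b_0,b_1,\dots,b_G$.

There is a zero-sum vector $h\in\mathbb R^K$ for which $r_g=\langle b_g(\bar p^0),h\rangle$ is nonconstant in $g$. Otherwise, every population with pooled composition $\bar p^0$ would satisfy

$$\sum_gw_g\langle b_g(\bar p^0),p_g-\bar p^0\rangle=\Big\langle b_1(\bar p^0),\sum_gw_g(p_g-\bar p^0)\Big\rangle=0,$$

contrary to condition 2.

By Theorem 1, there are $u,v\in\mathbb R^G$ with $2G-2$ matching moments and $f_r(u)>f_r(v)$. Translate both so that their common mean is zero. For $\bar p$ in a small ball $U$ around $\bar p^0$, set

$$p_g^+=\bar p+\varepsilon u_gh,\qquad p_g^-=\bar p+\varepsilon v_gh.$$

For small $\varepsilon$, both are feasible and have pooled composition $\bar p$. By (3), their response moments agree through order $2G-2$ and differ by $O(\varepsilon^{2G-1})$ at higher orders. Theorem 3 bounds their one-round squared Hellinger distance by $C\varepsilon^{4G-2}/T_{2G-1}$.

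Let $d^\pm=V_{p^\pm}(\gamma)-V_{p^\pm}(\gamma')$. The congestion terms at the two populations agree by (C.1). After shrinking $U$, continuity therefore gives $d^+-d^-\ge c\varepsilon$ throughout $U$. We may also ensure that, for small $\varepsilon$ and large $n$, every other experiment is worse than both $\gamma$ and $\gamma'$ at $p^\pm$.

By condition 1, fix two points of $U$ whose homogeneous margins have opposite signs. For small $\varepsilon$ and large $n$, the sum $d^++d^-$ has opposite signs at these points. It therefore vanishes at some $\bar p$ between them. There $d^+=-d^-\ge c\varepsilon/2$, so the two gaps of every experiment sum to at least $c\varepsilon/2$.

Taking $\varepsilon=c'\varepsilon_{2G-1}(T)$ with $c'$ small and applying Lemma 2 in each round completes the proof. ∎
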